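# A Sharp $\ell^p$ Sharing Rule for a Household in a Constrained or Incomplete Market with Constant Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a complete market, a household's Merton problem splits into separate accounts that add up to the endowment. We find the best possible form of this result in Brownian markets with constant coefficients and convex portfolio constraints or unhedgeable inflation. The $n$ members discount deterministically and have relative risk aversions in a given compact interval of $(0,\infty)$. We measure each member's welfare by the separate account that would provide it. At every horizon, the $\ell^p$ norm of these accounts is at most the endowment, for an explicit $p\in[1,\infty]$ depending only on the market and the interval. Conversely, every positive vector of smaller norm is attained at long horizons by suitable patient CRRA members, whose discount rates may have to be negative if they consume continuously. The worst-case cost of separate accounts is therefore exactly $n^{1-1/p}$. For a patient CRRA couple facing inflation risk, we obtain the limiting Pareto frontier in closed form.

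## 1 Introduction

A household can keep its savings together or give each member an account. In the collective model of Chiappori [3], an efficient household acts as if it divided its resources by a sharing rule and then let each member optimize. Mbodji, Nguyen-Huu and Pirvu [11], building on [8, 13], prove such a statement for the Merton problem. With two consumption streams and a terminal wealth in a complete market, the household value $V$ and the individual values $V_i$ satisfy
$$V(x)=\max\Big\{\sum_i V_i(x_i):\ \sum_i x_i=x\Big\}.\tag{1.1}$$
They leave incomplete markets open. We determine how much of (1.1) survives there when the coefficients are constant.

It is known that pooling can beat separate accounts. Xia [16] characterizes when cooperation is a strict improvement in an incomplete market. Doldi, Frittelli and Maggis [5] give a criterion for general segmented markets. Grechuk and Zabarankin [6] study this synergy for cash-invariant preferences. Particular sharing arrangements are studied in [2, 7, 12], and long-horizon collective portfolios in complete markets in [17]. To our knowledge, the largest possible gain from pooling in a given market has not been determined. It is at most a factor $n$ of wealth, since no member can do better than with the whole endowment.

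Our household has $n\ge2$ members and commits to a plan maximizing
$$\mathbb E\Big[\sum_{i\in\mathcal C}\int_0^T B^i_tU_i(c^i_t)\,dt+\sum_{i\notin\mathcal C}B^i_TU_i(c^i_T)\Big].\tag{1.2}$$
Members of $\mathcal C$ consume continuously, and the others share the terminal wealth. The problem in [11] has $n=3$ and $\mathcal C=\{1,2\}$. We take deterministic discount factors $B^i$ and utilities with relative risk aversion in a nondegenerate compact interval $I\subset(0,\infty)$.

Let $g(R)$ be the optimal certainty-equivalent rate of return at constant relative risk aversion (CRRA) $R$. Let $p$ be the least number in $[1,\infty)$ for which $(R+p-1)g(R)$ is convex on $I$, or $p=\infty$ if there is none. Theorem 4.5 states that
$$\sup_{\|\mathbf x\|_1\le x}\sum_iV_i(x_i)\ \le\ V(x)\ \le\ \sup_{\|\mathbf x\|_p\le x}\sum_iV_i(x_i).\tag{1.3}$$
The exponent depends neither on the horizon nor on the number of members. For each positive $\mathbf x$ with $\|\mathbf x\|_p<x$, we also construct a household that, from $x$, gives every member at least $V_i(x_i)$. Thus the $\ell^p$ ball is sharp in every direction.

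For example, with Sharpe ratio $\theta>0$, independent inflation of volatility $\zeta$, and $\overline R=\max I$, the exponent is
$$p=1+\overline R^{\,3}\zeta^2/\theta^2 .$$
The extremal households need long horizons and patient members, and Section 5.3 shows that the gain can be far smaller over a lifetime. We do not treat the random coefficients and random discount rates that [11] allows in complete markets.

Section 2 describes the market and Section 3 the household. Section 4 proves the bound and its sharpness. Section 5 treats inflation and borrowing constraints, and solves the long-horizon problem of a couple.

## 2 The financial market and portfolio properties

### 2.1 A constrained or incomplete market

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration $(\mathcal F_t)$. The available portfolios are described by a set $\mathcal K\subset\mathbb R\times\mathbb R^d$ of pairs $(\mu,\sigma)$, the drift and volatility of the real return.

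**Assumption 2.1.** The set $\mathcal K$ is nonempty, closed and convex, and $\mu\le L(1+|\sigma|)$ on $\mathcal K$ for some constant $L$.

The complete Black–Scholes market is $\{(r+\theta\cdot\sigma,\sigma):\sigma\in\mathbb R^d\}$. Convex constraints on portfolio proportions, as in [4], select convex subsets of it. For $R>0$, put
$$g(R)=\max_{(\mu,\sigma)\in\mathcal K}\Big(\mu-\frac R2|\sigma|^2\Big).$$

**Lemma 2.2.** *The maximizer $(\hat\mu(R),\hat\sigma(R))$ exists, is unique, is locally Lipschitz in $R$, and satisfies*
$$\mu-\hat\mu\le R\,\hat\sigma\cdot(\sigma-\hat\sigma)\qquad\text{for all }(\mu,\sigma)\in\mathcal K.\tag{2.1}$$
*The function $g$ is convex, $\varsigma:=|\hat\sigma|$ is nonincreasing, $g'=-\varsigma^2/2$, and $R|\varsigma'|\le\varsigma$ almost everywhere.*

**Proof.** The objective has compact superlevel sets in $\mathcal K$ and is strictly concave in $\sigma$. This gives existence and uniqueness, and (2.1) is the first-order condition. Adding its instances at $R_1$ and $R_2$, each tested on the other maximizer, gives
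$$R_1|\hat\sigma(R_1)-\hat\sigma(R_2)|\le|R_1-R_2|\,\varsigma(R_2).$$
Finally, $g$ is a maximum of affine functions, $g'$ is given by the envelope theorem, and $\hat\mu=g+R\varsigma^2/2$. ∎

### 2.2 Admissible plans

A *strategy* is a progressively measurable $\mathcal K$-valued process with $\int_0^T(|\mu_t|+|\sigma_t|^2)dt<\infty$. One unit invested in it grows to $G_t$, where $dG_t=G_t(\mu_tdt+\sigma_t\cdot dW_t)$.

Let $\kappa_i$ be Lebesgue measure on $[0,T]$ if $i\in\mathcal C$, and the unit mass at $T$ otherwise. A *plan* is a family of strictly positive progressively measurable processes $c^i$. It is *admissible for $x$* if, for some strategy,
$$\sum_i\int\frac{c^i_t}{G_t}\,\kappa_i(dt)\le x\quad\text{a.s.}$$
Equivalently, the wealth process
$$dX_t=X_t(\mu_tdt+\sigma_t\cdot dW_t)-\sum_{i\in\mathcal C}c^i_t\,dt,\qquad X_0=x,$$
stays nonnegative and $X_T\ge\sum_{i\notin\mathcal C}c^i_T$. The same definitions apply to a single member.

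Accounts can be merged. Indeed, a sum of nonnegative wealth processes follows the wealth-weighted average of their strategies, which takes values in $\mathcal K$.

### 2.3 A supermartingale property

For $\alpha\in(0,1)$, every plan admissible for $x$ satisfies
$$\mathbb E\int(c^i_t)^\alpha\kappa_i(dt)\le e^{bT}x^\alpha,\qquad b=1+|g(1-\alpha)|.\tag{2.2}$$
It suffices to check this for member $i$ alone. Since $c^\alpha-\alpha X^{\alpha-1}c\le X^\alpha$, Itô's formula shows that
$$e^{b(T-t)}X_t^\alpha+\mathbf 1_{i\in\mathcal C}\int_0^t(c^i_s)^\alpha ds$$
is a nonnegative local supermartingale on $[0,T)$. Fatou's lemma gives (2.2).

## 3 The household problem

### 3.1 Risk aversion and impatience

Let $u_R(x)=(x^{1-R}-1)/(1-R)$, with $u_1=\log$. Note that
$$u_R(ax)=a^{1-R}u_R(x)+u_R(a).\tag{3.1}$$
Let $I=[\underline R,\overline R]\subset(0,\infty)$, possibly a single point. We write $\mathcal U(I)$ for the strictly increasing functions on $(0,\infty)$ that are concave functions of $u_{\underline R}$ and convex functions of $u_{\overline R}$. For smooth $U$, this means $U'>0$ and $-xU''/U'\in I$. By (3.1), the class is stable under dilations of the argument. It is also stable under positive mixtures.

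Each $U_i$ belongs to such a class, and each $B^i$ is deterministic, positive and continuous. Supporting lines show that, for $\alpha=\max(1-\underline R,\frac12)$ and every $\varepsilon>0$,
$$-K(1+c^{-\overline R})\le U_i(c)\le U_i(\varepsilon)+K_\varepsilon c^\alpha\tag{3.2}$$
with suitable constants. By (2.2), the utility
$$J_i(c^i)=\mathbb E\int B^i_tU_i(c^i_t)\,\kappa_i(dt)$$
is well defined in $[-\infty,\infty)$.

### 3.2 Value functions

Let $V(x)$ be the supremum of (1.2) over plans admissible for $x$. Let $V_i(x)$ be the supremum of $J_i$ when member $i$ invests $x$ alone.

**Definition 3.1.** A vector $\mathbf x\in(0,\infty)^n$ is *attainable from $x$* if some plan admissible for $x$ has $J_i(c^i)\ge V_i(x_i)$ for every $i$.

For $t<T$, let $V_i(t,x)$ be the individual value with horizon $T-t$ and discount factor $B^i_{t+\cdot}$. Set $V_i(T,x)=\mathbf 1_{i\notin\mathcal C}B^i_TU_i(x)$.

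The next lemma collects standard properties. Part (b) is a version of a fact found in Kramkov and Sîrbu [9].

**Lemma 3.2.** *Let $U_i\in\mathcal U(I)$ and $0\le t<T$.*

*(a) We have $-K(1+x^{-\overline R})\le V_i(t,x)\le K(1+x^\alpha)$, with $K$ independent of $t$. Moreover, $\liminf_{t\uparrow T}V_i(t,x)\ge V_i(T,x)$.*

*(b) The function $V_i(t,\cdot)$ belongs to $\mathcal U(I)$.*

*(c) Take a constant strategy and a constant $\rho$, with $\rho>0$ if $i\in\mathcal C$ and $\rho=0$ otherwise. If $X_s=xe^{-\rho s}G_s$ and $0<h<T-t$, then*
$$V_i(t,x)\ge\mathbb E\Big[\mathbf 1_{i\in\mathcal C}\int_0^hB^i_{t+s}U_i(\rho X_s)\,ds+V_i(t+h,X_h)\Big].$$

*(d) We have $\limsup_{h\downarrow0}V_i(t+h,x)\le V_i(t,x)$, and $V_i$ is jointly Borel measurable.*

**Proof.** (a) The upper bound follows from (2.2) and (3.2). For the other claims, use a constant strategy with $c_s=xG_s/T$ if $i\in\mathcal C$, and with terminal payment $xG_{T-t}$ otherwise.

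(b) The plans admissible for $x$ are the multiples $xc$ of those admissible for $1$. By (3.1), the utility of $xc$ is convex in $u_{\overline R}(x)$, and so is its supremum over $c$.

For concavity, fix $\lambda\in(0,1)$ and consider the power mean
$$M(y_0,y_1)=u_{\underline R}^{-1}\big(\lambda u_{\underline R}(y_0)+(1-\lambda)u_{\underline R}(y_1)\big).$$
It is increasing, concave and homogeneous of degree one. Let $c,\tilde c$ be admissible for $x_0,x_1$, and put $(a_0,a_1)=\nabla M(x_0,x_1)$. The plan $a_0c+a_1\tilde c$ is admissible for $M(x_0,x_1)$ and dominates $M(c,\tilde c)$. Also,
$$U_i(M(c,\tilde c))\ge\lambda U_i(c)+(1-\lambda)U_i(\tilde c).$$
Hence $V_i(t,\cdot)$ is concave in $u_{\underline R}$.

A nondecreasing function with these two properties is strictly increasing or constant. It is not constant, because (2.2) and (3.2) give
$$V_i(t,0+)\le U_i(0+)\int_{[t,T]}B^i\,d\kappa_i<V_i(t,1).$$

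(c) At time $h$, round $X_h$ down to the grid $\{e^{j\eta}:j\in\mathbb Z\}$. Continue with an $\eta$-optimal plan for that amount, driven by the Brownian increments after $h$. Then let $\eta\downarrow0$, using (a) and (b).

(d) Apply (c) from $x'>x$. Since $\mathbb P(X_h\ge x)\to1$, monotonicity and (a) give $\limsup_{h\downarrow 0} V_i(t+h,x)\le V_i(t,x')$. Now let $x'\downarrow x$. A right upper semicontinuous function of $t$ is Borel, and $V_i$ is continuous in $x$. ∎

## 4 Solution to the problem

We first recall the individual CRRA solution. We then introduce one quantity whose sign gives either an upper bound or a construction.

### 4.1 Solving the individual CRRA problem

The following is classical, see [4].

**Proposition 4.1.** *Let $U_i=u_R$, and let $\hat G$ be the growth of the constant strategy $(\hat\mu(R),\hat\sigma(R))$. An optimal plan from $x$ is $c_t=x\,\omega_i(t)\hat G_t$, where*
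$$\omega_i(t)\propto\big(B^i_te^{(1-R)g(R)t}\big)^{1/R},\qquad\int\omega_i\,d\kappa_i=1.$$

**Proof.** Put $H_t=e^{-(1-R)g(R)t}\hat G_t^{-R}$. For any strategy, the drift rate of $HG$ is $\mu-\hat\mu-R\hat\sigma\cdot(\sigma-\hat\sigma)$, which is nonpositive by (2.1). Thus $\mathbb E\int Hc\,d\kappa_i\le x$ for every admissible plan. The stated plan achieves equality, and its marginal utility $B^i_tu_R'(c_t)$ is a constant multiple of $H_t$. Concavity gives optimality. ∎

When the horizon varies, we take $B^i$ to be given on $[0,\infty)$. A member with utility $u_R$ is *patient* if $i\notin\mathcal C$, or if
$$\int_0^\infty\big(B^i_te^{(1-R)g(R)t}\big)^{1/R}dt=\infty.$$
For a consumer with constant discount rate $\beta$, this means $\beta\le(1-R)g(R)$, a threshold that may be negative. Patience implies that $\int_{[0,S]}\omega_i\,d\kappa_i\to0$ as $T\to\infty$, for each fixed $S$.

### 4.2 Bounding the household problem

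**Definition 4.2.** A *gauge* is a smooth function $N$ on $(0,\infty)^n$, homogeneous of degree one, with $\|\mathbf x\|_\infty\le N(\mathbf x)\le\|\mathbf x\|_1$ and
$$\nu_i:=\frac{x_i\partial_iN}{N}>0,\qquad x_ix_j\,\partial_{ij}N=kN\nu_i(\delta_{ij}-\nu_j).\tag{4.1}$$
Here $k\ge0$ is a bounded smooth function, required to be constant if $n\ge3$.

For $1\le p<\infty$, the $\ell^p$ norm is a gauge with $k=p-1$. For any gauge, the $\nu_i$ sum to one and $N$ is convex. Hence $\nabla N(\mathbf x)\cdot\mathbf y\le N(\mathbf y)$, and in particular $\partial_iN\le1$.

Given a point $\mathbf x$ and risk aversions $R_1,\dots,R_n$, define $m$, $e_i$ and $\Delta$ by
$$\frac1{m+k}=\sum_i\frac{\nu_i}{R_i+k},\qquad e_i=\frac{m+k}{R_i+k},\qquad\Delta=g(m)-\sum_i\nu_ig(R_i).\tag{4.2}$$
Then $\min R_i\le m\le\max R_i$ and $\sum\nu_ie_i=1$. For $k=0$, the first formula is Wilson's addition of risk tolerances [15].

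**Proposition 4.3.** *Let $U_i\in\mathcal U(I_i)$, let $N$ be a gauge, and let $D\ge0$. Suppose that $\Delta\le D$ at every point and for all $R_i\in I_i$. Then*
$$V(x)\le\Phi(e^{DT}x),\qquad\text{where }\Phi(y)=\sup_{N(\mathbf x)\le y}\sum_iV_i(x_i).$$
*Every $\mathbf x$ attainable from $x$ satisfies $N(\mathbf x)\le e^{DT}x$.*

**Proof.** **1. Smoothing.** We average the value functions, in the manner of Krylov [10]. Let $\varphi$ be a smooth probability density with compact support in $(0,1)$. For $0\le t\le T-\varepsilon$, set
$$v_i(t,x)=\iint V_i(t+\varepsilon a,xe^{\varepsilon b})\varphi(a)\varphi(b)\,da\,db,\qquad B^{i,\varepsilon}_t=\int B^i_{t+\varepsilon a}\varphi(a)\,da.$$
By Lemma 3.2, $v_i$ is smooth, its derivatives grow at most polynomially in $x$ and $1/x$, and $v_i(t,\cdot)\in\mathcal U(I_i)$. Primes will denote derivatives in $x$.

Average the inequality in Lemma 3.2(c) and use $U_i(ce^{\varepsilon b})\ge U_i(c)$. Then divide by $h$, let $h\downarrow0$, and maximize over $\mathcal K$. With $R_i=-xv_i''/v_i'\in I_i$, we obtain
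$$\partial_tv_i+g(R_i)\,xv_i'+\mathbf 1_{i\in\mathcal C}\big(B^{i,\varepsilon}_tU_i(c)-cv_i'\big)\le0\qquad\text{for all }c>0.\tag{4.3}$$

**2. Aggregation.** Let
$$w(t,x)=\max_{N(\mathbf x)\le x}\sum_iv_i(t,x_i).$$
Since $v_i'(t,0+)=\infty$ and $v_i''<0$, the maximizer is positive and unique, with $N(\mathbf x)=x$. The Hessian of the Lagrangian is negative definite, so the implicit function theorem makes the maximizer smooth in $(t,x)$. At the maximizer,
$$w_t=\sum_i\partial_tv_i,\qquad v_i'=w'\partial_iN\le w',\qquad x_iv_i'=\nu_i\,xw'.$$

Put $R=-xw''/w'$ and $\epsilon_i=\partial\log x_i/\partial\log x$. The constraint gives $\sum\nu_i\epsilon_i=1$. Differentiating $v_i'=w'\partial_iN$ logarithmically and using (4.1) gives
$$-R_i\epsilon_i=-R+k(\epsilon_i-1).$$
Thus $\epsilon_i=(R+k)/(R_i+k)$, and therefore $R=m$. Summing (4.3) at the points $x_i$ now yields, for all $c^i>0$,
$$w_t+\big(g(R)-D\big)xw'+\sum_{i\in\mathcal C}\big(B^{i,\varepsilon}_tU_i(c^i)-c^iw'\big)\le0.\tag{4.4}$$

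**3. Verification.** Fix a plan admissible for $x$, with wealth $X$ and all $J_i(c^i)>-\infty$. Then $\mathbb E\int|U_i(c^i)|\,d\kappa_i<\infty$. Let $G^0$ be the growth of a constant strategy, fix $\eta>0$, and put
$$Y_t=e^{D(T-t)}(X_t+n\eta G^0_t).$$
The process in parentheses is a merged account. By (4.4) and Itô's formula,
$$w(t,Y_t)+\sum_{i\in\mathcal C}\int_0^tB^{i,\varepsilon}_sU_i(c^i_s)\,ds$$
is a local supermartingale on $[0,T-\varepsilon]$. It has an integrable lower bound, since $w(t,Y_t)\ge\sum v_i(t,\eta G^0_t)$. Hence it is a supermartingale.

Set $\xi^i_t=\eta G^0_t$ for $i\in\mathcal C$, and $\xi^i_t=\eta G^0_t+X_t\,\mathbb E[c^i_T/X_T\mid\mathcal F_t]$ otherwise. These amounts sum to at most $Y_t$. Since $N\le\|\cdot\|_1$,
$$\sum_i\mathbb E\,v_i(T-\varepsilon,\xi^i_{T-\varepsilon})+\sum_{i\in\mathcal C}\mathbb E\int_0^{T-\varepsilon}B^{i,\varepsilon}_sU_i(c^i_s)\,ds\le w(0,Y_0).$$

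Let $\varepsilon\downarrow0$. Almost surely $\xi^i_{T-\varepsilon}\to\xi^i_T$, and $\xi^i_T\ge c^i_T$ for $i\notin\mathcal C$. Apply Lemma 3.2(a) and Fatou's lemma to the first sum, and dominated convergence to the second. The lower limit of the left side is at least $\sum J_i(c^i)$.

On the right, the maximizers converge along a subsequence to some $\mathbf x^*\ge0$. By monotonicity and Lemma 3.2(d), the upper limit along this subsequence is at most
$$\sum_iV_i(x_i^*+\eta)\le\Phi(Y_0+n\eta).$$
The function $\Phi$ is finite and concave, hence continuous. Letting $\eta\downarrow0$ proves the first claim.

**4. Attainable vectors.** Let $\mathbf x$ be attainable from $x$. Multiplying the utilities by positive constants changes neither this property nor the hypotheses. We may therefore assume that $\partial_iN(\mathbf x)$ is a supergradient of $V_i$ at $x_i$. Then
$$\Phi(y)\le\sum_iV_i(x_i)+y-N(\mathbf x).$$
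Since $\sum V_i(x_i)\le V(x)\le\Phi(e^{DT}x)$, the second claim follows. ∎

### 4.3 Constructing the extremal plans

When $\Delta$ has the opposite sign, the household can invest jointly and split its wealth once, at a stopping time. Until then it records what each member is owed. This is the promised-utility device of Spear and Srivastava [14], expressed in units of wealth.

**Proposition 4.4.** *Consider patient members with utilities $u_{R_i}$, where the $R_i$ are distinct and $\varsigma(\max R_i)>0$. Let $N$ be a gauge with $\Delta\ge0$ at every point. If $N(\mathbf x)<x$, then $\mathbf x$ is attainable from $x$ for all sufficiently large $T$.*

**Proof.** **1. Promised accounts.** Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)^2N(\mathbf x)<x$. Starting from $\mathbf z_0=(1+\varepsilon)\mathbf x$, solve
$$\frac{dz^i_t}{z^i_t}=\Big(g(R_i)+\frac{R_i}2e_i^2\varsigma(m)^2\Big)dt+e_i\,\hat\sigma(m)\cdot dW_t,$$
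where $m$ and $e_i$ are evaluated at $\mathbf z_t$. In logarithmic coordinates the coefficients are bounded and locally Lipschitz, so there is a global strong solution. By Itô's formula and boundedness, $u_{R_i}(e^{-g(R_i)t}z^i_t)$ is a martingale.

From (4.2) we have $\sum\nu_i(R_i+k)e_i^2=m+k$. Thus (4.1) gives
$$\frac{dN(\mathbf z_t)}{N(\mathbf z_t)}=\Big(\sum_i\nu_ig(R_i)+\frac m2\varsigma(m)^2\Big)dt+\hat\sigma(m)\cdot dW_t.$$
The drift equals $\hat\mu(m)-\Delta\le\hat\mu(m)$. Invest $(1+\varepsilon)N(\mathbf z_0)$ in the strategy $(\hat\mu(m),\hat\sigma(m))$. This joint account is always worth at least $(1+\varepsilon)N(\mathbf z_t)$. It can therefore pay all the promises at the time
$$\tau=\inf\{t:\ \|\mathbf z_t\|_1\le(1+\varepsilon)N(\mathbf z_t)\}.$$

**2. The time of the split.** Fix a positive integer $S$ and a member $l$. Let $\mathbb Q_l$ be the probability on $\mathcal F_S$ with density $(e^{-g(R_l)S}z^l_S/z^l_0)^{1-R_l}$. We claim that
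$$\mathbb Q_l(\tau>S)\le(1-\pi_0)^S\tag{4.5}$$
for some $\pi_0>0$ independent of $S$.

Under $\mathbb Q_l$, each $\log(z^i/z^j)$ has bounded drift, by Girsanov's theorem. Let $M$ be the martingale part of $\log(z^1/z^2)$. The rate $d\langle M\rangle/dt=(e_1-e_2)^2\varsigma(m)^2$ is bounded away from zero. For $i\ne j$, the martingale part of $\log(z^i/z^j)$ is a nonzero constant multiple of $M$, because $k$ is constant when $n\ge3$.

Take an integer $t_0<S$ and $t\in[t_0,t_0+1]$. The inequality $|\log(z^i_t/z^j_t)|\le\log(n/\varepsilon)$ forces $M_t-M_{t_0}$ into an interval determined by $i$, $j$ and $\mathbf z_{t_0}$. Its length is bounded by a constant. Choose a constant $\Lambda$ larger than the total length of these intervals over all pairs.

If $M-M_{t_0}$ reaches $\Lambda$ by time $t_0+1$, it takes a value outside all the intervals. At that moment the largest coordinate of $\mathbf z$ exceeds every other by a factor $n/\varepsilon$. Since $N\ge\|\cdot\|_\infty$, this implies $\tau\le t_0+1$. By a time change of $M$, this event has conditional probability at least some constant $\pi_0>0$ given $\mathcal F_{t_0}$. Iteration proves (4.5).

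**3. Payments.** If $\tau\le S$, give member $i$ the amount $z^i_\tau$ at time $\tau$. Otherwise give her $z^i_S/n$ at time $S$. The joint account covers both cases. She then follows her own constant optimal strategy, with growth $\hat G^i$.

Let $\xi_i$ be her wealth at time $S$, and define $x_i'$ by $\mathbb Eu_{R_i}(\xi_i)=\mathbb Eu_{R_i}(x_i'\hat G^i_S)$. Optional stopping gives
$$\frac{x_i'}{z^i_0}=\begin{cases}\big[1+(n^{R_i-1}-1)\,\mathbb Q_i(\tau>S)\big]^{1/(1-R_i)},&R_i\ne1,\\[2pt] n^{-\mathbb Q_i(\tau>S)},&R_i=1.\end{cases}$$
By (4.5), we can fix $S$ so that $x_i'\ge x_i$ for every $i$.

For $T>S$, set
$$c^i_t=x_i'\,\omega_i(t)\hat G^i_t\quad(t<S),\qquad c^i_t=\xi_i\,\omega_i(t)\hat G^i_t/\hat G^i_S\quad(t\ge S).$$
Independence of increments, (3.1) and Proposition 4.1 give $J_i(c^i)=V_i(x_i')\ge V_i(x_i)$. The payments from time $S$ on are financed by $\xi_i$. The earlier ones are financed by a side account costing $x_i'\int_{[0,S]}\omega_i\,d\kappa_i$, which tends to zero by patience. The total initial cost tends to $(1+\varepsilon)^2N(\mathbf x)<x$. ∎

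### 4.4 The sharp sharing rule

Let $I=[\underline R,\overline R]$ with $0<\underline R<\overline R$, and put $\psi_k(R)=(R+k)g(R)$. Define
$$p=1+\inf\{k\ge0:\ \psi_k\text{ is convex on }I\}\in[1,\infty].\tag{4.6}$$
The infimum is attained when it is finite.

**Theorem 4.5.** *Let Assumption 2.1 hold, and fix $n\ge2$ and $\mathcal C\subset\{1,\dots,n\}$.*

*(i) For every horizon, all deterministic positive continuous discount factors and all $U_i\in\mathcal U(I)$, the inequalities (1.3) hold. Every $\mathbf x$ attainable from $x$ satisfies $\|\mathbf x\|_p\le x$.*

*(ii) Let $\mathbf x\in(0,\infty)^n$ satisfy $\|\mathbf x\|_p<x$. There are $R_1,\dots,R_n\in I$ such that, for any patient members with utilities $u_{R_i}$, the vector $\mathbf x$ is attainable from $x$ for all sufficiently large $T$.*

**Proof.** Take the gauge $\|\cdot\|_{1+k}$. The weights $\lambda_i=\nu_ie_i$ sum to one and satisfy $\sum\lambda_iR_i=m$. By (4.2),
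$$(m+k)\,\Delta=\psi_k(m)-\sum_i\lambda_i\psi_k(R_i).\tag{4.7}$$

(i) The left inequality of (1.3) follows by merging accounts. If $p<\infty$, take $k=p-1$. Jensen's inequality in (4.7) gives $\Delta\le0$, and Proposition 4.3 applies with $D=0$. If $p=\infty$, use $J_i(c^i)\le V_i(x)$.

(ii) If $p=1$, separate accounts suffice. Otherwise choose $k\in[0,p-1)$ with $\|\mathbf x\|_{1+k}<x$. The function $\psi_k$ is not convex on $I$, and $\psi_k'$ is Lipschitz there. Hence $\psi_k''(R_*)=-2a<0$ at some interior point $R_*$. Since $\psi_k''=(R+k)g''-\varsigma^2$ and $g''\ge0$, we have $\varsigma(R_*)>0$.

Set $R_i=R_*+i\delta$. As $\delta\downarrow0$, differentiability of $\psi_k'$ at $R_*$ gives, uniformly for $m\in[R_1,R_n]$,
$$\psi_k(R_i)-\psi_k(m)-\psi_k'(m)(R_i-m)\le-a(R_i-m)^2+o(\delta)|R_i-m|.$$
Distinct $R_i$ differ by at least $\delta$, so
$$\sum_i\lambda_i|R_i-m|\le\sum_{i,j}\lambda_i\lambda_j|R_i-R_j|\le\frac1\delta\sum_{i,j}\lambda_i\lambda_j(R_i-R_j)^2=\frac2\delta\sum_i\lambda_i(R_i-m)^2.$$
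For small $\delta$, (4.7) therefore gives $\Delta\ge0$ at every point. Also $R_n\in I$ and $\varsigma(R_n)>0$. Proposition 4.4 concludes. ∎

Let $V^{\rm sep}(x)$ denote the left side of (1.3), the value of the best separate accounts.

**Corollary 4.6.** *The least $\Gamma$ such that $V(x)\le V^{\rm sep}(\Gamma x)$ for all endowments, horizons and households in Theorem 4.5(i) is $n^{1-1/p}$.*

**Proof.** This factor suffices because $\|\mathbf x\|_1\le n^{1-1/p}\|\mathbf x\|_p$. Conversely, apply part (ii) to a vector with equal coordinates just below $n^{-1/p}x$. Scale the utilities so that $V_i'(x_i)=1$. Concavity gives
$$V^{\rm sep}(\Gamma x)\le\sum_iV_i(x_i)+\Gamma x-\|\mathbf x\|_1\le V(x)+\Gamma x-\|\mathbf x\|_1.$$
Any valid $\Gamma$ must therefore satisfy $\Gamma x\ge\|\mathbf x\|_1$. ∎

The intuition is that less risk-averse members insure the others against risk that the market does not let them adjust. This produces a gain, but it also drives the promised accounts apart until one dominates. For close risk aversions the gain accrues slowly, and the accounts separate just as slowly, so the total gain does not vanish.

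### 4.5 Comparison with the complete market

Where $\varsigma>0$, let $\mathcal E(R)=-R\varsigma'(R)/\varsigma(R)$. This is the elasticity of optimal volatility with respect to risk aversion, and it lies in $[0,1]$ by Lemma 2.2. Set $\mathcal E=1$ where $\varsigma=0$. Since $\psi_k''=-(R+k)\varsigma\varsigma'-\varsigma^2$ almost everywhere, (4.6) becomes
$$p=1+\operatorname*{ess\,sup}_{R\in I}\ R\Big(\frac1{\mathcal E(R)}-1\Big).$$
In a complete market $\varsigma=|\theta|/R$, so $p=1$ and (1.3) is the rule (1.1).

If all members have the same CRRA utility, then $\Delta=0$ for the $\ell^1$ gauge. By Proposition 4.3, the rule (1.1) then holds in every market considered here. Differences in deterministic impatience alone never make pooling profitable.

## 5 Application

### 5.1 Inflation risk and borrowing constraints

Suppose that a stock with Sharpe ratio $\theta>0$ and a nominal bank account are traded. The price level is an independent geometric Brownian motion with volatility $\zeta>0$, a simple case of the model in [1]. In real terms, $\mathcal K=\{(r+\theta\pi,(\pi,\zeta)):\pi\in\mathbb R\}$ and
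$$g(R)=r+\frac{\theta^2}{2R}-\frac{\zeta^2R}{2}.\tag{5.1}$$
Thus $\psi_k''=k\theta^2/R^3-\zeta^2$, which gives
$$p=1+\overline R^{\,3}\zeta^2/\theta^2.$$

Put also $p_-=1+\underline R^3\zeta^2/\theta^2$. The function $\psi_{p_--1}$ is concave on $I$. By (4.7) and Proposition 4.4, *every* patient CRRA household with distinct risk aversions in $I$ attains each positive $\mathbf x$ with $\|\mathbf x\|_{p_-}<x$ at long horizons.

Now remove inflation and forbid borrowing. Let the stocks have excess returns $b$ and positive definite covariance matrix $\Sigma$, and require the proportions invested in them to sum to at most one. Put $A=\mathbf 1^\top\Sigma^{-1}\mathbf 1$, $R_0=\mathbf 1^\top\Sigma^{-1}b$ and $\Theta=b^\top\Sigma^{-1}b$. Completing the square gives
$$g(R)=r+\frac{\Theta}{2R}-\frac{\big((R_0-R)^+\big)^2}{2AR}.$$
Hence $p=1$ if $\underline R\ge R_0$. Otherwise
$$p=1+\frac{\min(\overline R,R_0)^3}{A\Theta-R_0^2}.$$
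If the excess returns are not all equal, this is bounded independently of $I$. With a single stock the denominator vanishes and $p=\infty$.

### 5.2 A closed-form frontier for a couple

For two CRRA members, one gauge can satisfy both Propositions 4.3 and 4.4. Let $R_1<R_2$ and $q=\theta^2/(\zeta^2R_1R_2)$. For $R\in[R_1,R_2]$ and $\{i,j\}=\{1,2\}$, set
$$f_i(R)=\frac{R_i}{R}\Big(\frac{R_j-R}{R_j-R_i}\Big)^{\frac q{R_j+q}}\Big(\frac{R+q}{R_i+q}\Big)^{\frac{R_j}{R_j+q}}\Big(\frac{(R+qR_i)(R_i+q)}{(1+q)R_i(R+q)}\Big)^{\frac1{1-R_i}}.$$
If $R_i=1$, the last factor is replaced by its limit $\exp\big(\frac q{1+q}-\frac q{R+q}\big)$.

**Theorem 5.1.** *Suppose that (5.1) holds on $[R_1,R_2]$ with $\theta,\zeta>0$, and that the two members have utilities $u_{R_1}$ and $u_{R_2}$. Let $N$ be the function, homogeneous of degree one, defined by $N(f_1(R),f_2(R))=1$ for $R_1<R<R_2$.*

*(i) For every horizon and all discount factors as in Section 3.1, each $\mathbf x$ attainable from $x$ satisfies $N(\mathbf x)\le x$.*

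*(ii) If both members are patient, each positive $\mathbf x$ with $N(\mathbf x)<x$ is attainable from $x$ for all sufficiently large $T$.*

**Proof.** Define
$$\nu_i(R)=\frac{g(R)-g(R_j)}{g(R_i)-g(R_j)}=\frac{(R_j-R)(R+qR_i)}{(R_j-R_i)(1+q)R}.$$
Then $\nu_1+\nu_2=1$ and $\sum\nu_ig(R_i)=g(R)$. Differentiation gives
$$(\log f_i)'=\frac{q\,(R^2+qR_1R_2)}{R(R+q)(R-R_j)(R+qR_i)}=\frac q{R+q}(\log\nu_i)'.\tag{5.2}$$
Thus $f_1$ decreases from $1$ to $0$ and $f_2$ increases from $0$ to $1$, with nonvanishing derivatives. So $N$ is well defined and smooth. Since $f_i(R_i)=\nu_i(R_i)=1$, (5.2) also gives $\nu_i\le f_i\le1$. Hence $\|\cdot\|_\infty\le N\le\|\cdot\|_1$.

By (5.2), $\sum\nu_i(\log f_i)'=0$. This identifies $\nu_i$ with $x_i\partial_iN/N$. For two members, the Hessian condition in (4.1) is equivalent to
$$d\log(\nu_1/\nu_2)=(1+k)\,d\log(x_1/x_2).$$
By (5.2) again, $N$ is a gauge with $k=R/q$. Finally,
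$$\sum_i\frac{\nu_i}{R_i+k}=\frac{q}{(1+q)R}\sum_i\frac{R_j-R}{R_j-R_i}=\frac1{R+k}.$$
Therefore $m=R$ and $\Delta=0$ everywhere. Proposition 4.3 with $I_i=\{R_i\}$ gives (i). Since $\varsigma^2=\theta^2/R^2+\zeta^2>0$, Proposition 4.4 gives (ii). ∎

The budget line $x_1+x_2=x$ is thus replaced, in the long run, by the curve $R\mapsto x\,(f_1(R),f_2(R))$.

### 5.3 Numerical illustration

Take $(R_1,R_2)=(4,10)$, the consumers' risk aversions in the numerical section of [11]. Let $\theta=0.3$ and $\zeta=0.015$, in annual units. For $I=[4,10]$ we get $p=3.5$, so the worst-case factor over all couples is $2^{5/7}\approx1.64$.

For this particular couple, $q=10$ and $(f_1(6),f_2(6))\approx(0.599,0.699)$. If both members are patient, one pooled unit replaces about $1.30$ units of separate accounts in the long-horizon limit.

Proposition 4.3 also shows that this limit is approached slowly. For the $\ell^1$ gauge, $\Delta=\frac{\zeta^2}2(\sum\nu_iR_i-m)$. Averaging the inequality $R_i+\underline R\,\overline R/R_i\le\underline R+\overline R$ gives
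$$\Delta\le\frac{\zeta^2}2\Big(\underline R+\overline R-\frac{\underline R\,\overline R}{m}-m\Big)\le D:=\frac{\zeta^2}2\Big(\sqrt{\overline R}-\sqrt{\underline R}\Big)^2.$$
At horizon $T$, the cost of separate accounts is therefore at most the factor $\min(e^{DT},n^{1-1/p})$. Here $D\approx1.52\times10^{-4}$ per year. Over fifty years, less than $0.8\%$ of extra wealth compensates for using the rule of [11], for any number of members with utilities in $\mathcal U([4,10])$.
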